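# A One-Inequality Proof of Jansson's Rigorous Lower Bound for Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansson (2004) gave a lower bound for the optimal values of a family of convex optimization problems whose data are enclosed in intervals. It holds if the multipliers of the inequalities are nonnegative and the defect satisfies sign and solvability conditions for the variables with infinite simple bounds. We prove this theorem, under the same assumptions, by one inequality whose right hand side is constant. No auxiliary lemma, linear relaxation, dual problem or arithmetic with infinite quantities is needed. The same inequality shows that the bound is sharp for exact data and an exact Karush-Kuhn-Tucker point. Positive and negative parts of intervals are understood as ranges, as in Jansson's proof and example. We show that the endpoint definition printed in his notation section can give a wrong bound.

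**Mathematics Subject Classifications.** 90C25, 90C46, 65G30

**Key words:** Convex programming, Interval arithmetic, Rigorous error bounds, Weak duality

## 1. Introduction

A branch and bound method may discard a subproblem only if a lower bound for its optimal value is known with certainty. The output of a floating point solver gives no such certainty, but it can often be turned into a guaranteed bound afterwards. For linear programs this was done by Neumaier and Shcherbina [6] and by Jansson [2]. In [1, Theorem 1] Jansson treated nonlinear convex problems, allowing nonsmooth functions, uncertain data and unbounded variables.

The proof in [1] has two stages. A lemma relaxes the convex problem to a linear program, forms its dual, constructs a dual feasible point, and applies duality theory to obtain a possibly infinite bound. The proof of the theorem then removes the infinite terms and passes to intervals. This is the only proof of the full statement that we know.

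More direct arguments are known in related settings. For linear conic problems with a boundedness qualification, Jansson [3, Theorem 4.1] estimates the objective at a feasible point by splitting off the defect. Rafiei and Chevalier [7, Section III] minimize an affine Lagrangian over a finite box. Adding tangent inequalities weighted by multipliers is the classical proof of weak duality for Wolfe's dual [9], and a recent general form of weak duality, for exact data, is in Vielma, Anderson and Huchette [8]. Messine and Trombettoni [4] also certify bounds from convex relaxations. We know that paper only from its abstract.

Our aim is to reduce the proof of Jansson's theorem to one inequality that can be checked term by term. The principle is weak duality, and the splitting of the defect into its positive and negative parts is taken from [1]. Neither is new. The simplification is that we never minimize anything, not even a Lagrangian over a box. Each constraint contributes one term of known sign, the variable cancels, and what remains is already Jansson's formula. Bounded, one-sided and free variables are covered at once.

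Section 2 fixes the notation. Section 3 proves the bound and its sharpness. Section 4 works through an example, and Section 5 concludes.

## 2. Notation

Inequalities, maxima and minima of vectors are meant componentwise, and $v_I$ is the subvector of $v$ with indices in $I$. We put $v^+:=\max\{v,0\}$ and $v^-:=\min\{v,0\}$, so that $v=v^++v^-$.

Boldface letters denote nonempty compact intervals, interval vectors and interval matrices. We write $\mathbf v=[\underline v,\overline v]$ and $\min\mathbf v:=\underline v$. The relation $\mathbf v\geqslant0$ means $\underline v\geqslant0$, and $\mathbf v\leqslant0$ means $\overline v\leqslant 0$. The positive and negative parts of $\mathbf v$ are the ranges

$$
\mathbf v^+:=[\underline v^+,\overline v^+],\qquad \mathbf v^-:=[\underline v^-,\overline v^-]. \tag{1}
$$

Section 4 compares (1) with the definition printed in [1].

By definition, an interval operation encloses all results of the corresponding real operation (see Moore [5]). This gives the *inclusion property*: if each interval in an expression is replaced by one of its elements, then the real result lies in the interval result. The property persists under outward rounding.

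## 3. The Lower Bound and Its Sharpness

For each parameter $p\in\mathbf p$ consider the problem

$$
\min f(x;p)\quad\text{s.t.}\quad G(x;p)\leqslant0,\quad H(p)x=h(p),\quad \underline x\leqslant x\leqslant\overline x. \tag{2}
$$

Here $f(\cdot\,;p)$ and the $m$ components of $G(\cdot\,;p)$ are convex functions on $\mathbf R^n$, and $H(p)\in\mathbf R^{l\times n}$. The optimal value $f^*(p)$ is the infimum over the feasible points, and it is $+\infty$ if there are none.

The simple bounds may be infinite. Let

$$
L:=\{j:\underline x_j>-\infty\},\qquad U:=\{j:\overline x_j<+\infty\}.
$$

As in [1], put $J^{-\infty}:=U\setminus L$ and $J^{+\infty}:=L\setminus U$, and let $J^{\pm\infty}$ consist of the indices in neither $L$ nor $U$.

Fix any point $\tilde x\in\mathbf R^n$, feasible or not. For a given $p$, let $\tilde f$ and $\tilde G$ be the function values at $\tilde x$. Let $\nabla\tilde f\in\mathbf R^n$ and the columns of $\nabla\tilde G\in\mathbf R^{n\times m}$ be subgradients there, which means that for all $x$

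$$
f(x;p)\geqslant\tilde f+\nabla\tilde f^T(x-\tilde x),\qquad
G(x;p)\geqslant\tilde G+\nabla\tilde G^T(x-\tilde x). \tag{3}
$$

We assume enclosures that are valid for every $p\in\mathbf p$:

$$
\tilde f\in\mathbf f,\quad \tilde G\in\mathbf G,\quad \nabla\tilde f\in\nabla\mathbf f,\quad \nabla\tilde G\in\nabla\mathbf G,\quad H(p)\in\mathbf H,\quad h(p)\in\mathbf h. \tag{4}
$$

THEOREM 1 (Jansson [1]). *Assume* (2)–(4). *Let $\mathbf y\geqslant0$ and $\mathbf z$ be interval vectors with $m$ and $l$ components, and define the defect*

$$
\mathbf d:=\nabla\mathbf f+\nabla\mathbf G\,\mathbf y-\mathbf H^T\mathbf z. \tag{5}
$$

*Assume also that*

(i) *$\mathbf d_{J^{-\infty}}\leqslant0$ and $\mathbf d_{J^{+\infty}}\geqslant0$;*

(ii) *for all $g\in\nabla\mathbf f$, $A\in\nabla\mathbf G$ and $H\in\mathbf H$, some $y\in\mathbf y$ and $z\in\mathbf z$ satisfy $(g+Ay-H^Tz)_{J^{\pm\infty}}=0$.*

*Then*

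$$
\underline f^*:=\min\big\{\mathbf f+(\mathbf G-\nabla\mathbf G^T\tilde x)^T\mathbf y+\mathbf h^T\mathbf z+\underline x_L^T\mathbf d_L^++\overline x_U^T\mathbf d_U^--\nabla\mathbf f^T\tilde x\big\} \tag{6}
$$

*is finite, and $\underline f^*\leqslant f^*(p)$ for every $p\in\mathbf p$.*

*Proof.* Fix $p$ and write $H=H(p)$, $h=h(p)$. Take $y$ and $z$ from (ii) for $\nabla\tilde f$, $\nabla\tilde G$ and $H$, and put $d:=\nabla\tilde f+\nabla\tilde G\,y-H^Tz\in\mathbf d$. By (i) and (ii), $d^+$ vanishes outside $L$ and $d^-$ vanishes outside $U$. Every feasible $x$ satisfies

$$
\begin{aligned}
f(x;p)\ \geqslant\ {}&\tilde f+\nabla\tilde f^T(x-\tilde x)\\
&+\big(\tilde G+\nabla\tilde G^T(x-\tilde x)\big)^Ty\\
&+(h-Hx)^Tz+(\underline x-x)_L^T\,d_L^++(\overline x-x)_U^T\,d_U^-.
\end{aligned} \tag{7}
$$

Indeed, by (3) the first line on the right is at most $f(x;p)$, and the second is at most $G(x;p)^Ty\leqslant0$. Each term of the third line is at most zero because $x$ is feasible.

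The coefficient of $x$ on the right is $d-d^+-d^-=0$, so the right hand side is constant. Reading it at $x=0$ gives the expression in braces in (6), with each interval replaced by one of its elements. By the inclusion property, $f(x;p)\geqslant\underline f^*$. Finally, $\underline f^*$ is finite because only finite simple bounds occur in (6). □

The proof uses neither the existence of an optimal point nor a constraint qualification. Convexity enters only through (3).

Since the right hand side of (7) is constant, we may also read it at $x=\tilde x$. This gives the sharpness result [1, Theorem 2].

THEOREM 2 (Jansson [1]). *Assume that $\mathbf p$ is a single point $p$, that the enclosures* (4) *are single points, and that all operations are exact. Let $\tilde x$ be a Karush-Kuhn-Tucker point. That is, $\tilde x$ is feasible, and there are multipliers $y,u,v\geqslant0$ and $z$ with*

$$
d:=\nabla\tilde f+\nabla\tilde G\,y-H(p)^Tz=u-v,\qquad \tilde G^Ty=0,
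$$

*where $u_j=0$ unless $\tilde x_j=\underline x_j$, and $v_j=0$ unless $\tilde x_j=\overline x_j$. Then Theorem 1 applies with $\mathbf y:=y$ and $\mathbf z:=z$, and $\underline f^*=f^*(p)$.*

*Proof.* If $d_j>0$, then $u_j>0$, so $\tilde x_j=\underline x_j$ and $j\in L$. Likewise, $d_j<0$ gives $\tilde x_j=\overline x_j$ and $j\in U$. Hence (i) and (ii) hold. All intervals are points, so $\underline f^*$ equals the right hand side of (7). At $x=\tilde x$ every term there except $\tilde f$ vanishes. Therefore $f^*(p)\leqslant\tilde f=\underline f^*\leqslant f^*(p)$. □

## 4. Example

We illustrate (7) and explain the convention (1) with the family

$$
\min\,-x\quad\text{s.t.}\quad px=2,\quad 1\leqslant x\leqslant2,\qquad p\in[1,2].
$$

Every member is feasible, and $f^*(p)=-2/p$. Choose $\tilde x=1$ and $\mathbf z=-1$. Both simple bounds are finite, so (i) and (ii) are vacuous. We have $d=p-1$ and $\mathbf d=[0,1]$. Inequality (7) reads

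$$
-x\ \geqslant\ -1-(x-1)-(2-px)+(1-x)(p-1)\ =\ p-3.
$$

Formula (6) gives

$$
\underline f^*=\min\{-1-2+1\cdot[0,1]+2\cdot0+1\}=-2=f^*(1),
$$

which is the best possible bound for the whole family.

In formulas (7) and (8) of [1], the symbols $\mathbf v^+$ and $\mathbf v^-$ are defined as the endpoints $\overline v^+$ and $\underline v^-$. Taken literally, this replaces $[0,1]$ by $1$ in the last display and gives the wrong bound $-1>f^*(1)$. The ranges (1) are evidently what is intended in [1]: the proof there appeals to the inclusion property, and the example in its Section 6 computes $\mathbf d^-$ as an interval.

The two readings give the same value of (6) whenever $\mathbf d$ is a point. They also agree whenever $\underline x\leqslant0\leqslant\overline x$, because then

$$
\min(\underline x_j\mathbf d_j^+)=\underline x_j\overline d_j^{\,+}\quad(j\in L),\qquad
\min(\overline x_j\mathbf d_j^-)=\overline x_j\underline d_j^-\quad(j\in U).
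$$

## 5. Conclusions

Jansson's bound follows from the single inequality (7), for nonsmooth convex functions, interval data and, under conditions (i) and (ii), infinite simple bounds. The right hand side of (7) is constant. Its value at $x=0$ gives the bound, and its value at $x=\tilde x$ gives sharpness at an exact Karush-Kuhn-Tucker point for exact data. The only tools are the definition of a subgradient and the inclusion property of interval arithmetic.
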